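\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathbb{H}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\cN{\mathcal{N}}
\newcommand\cE{\mathcal{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\sP{\mathsf{P}}
\newcommand\one{\mathbf{1}}
\newcommand\iu{\mathrm{i}}
\newcommand\dt{\det\nolimits_2}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\pf}{Pf}
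\DeclareMathOperator{\diag}{diag}

\title[Eigenvalue counts in arbitrary Borel sets]{Central limit theorem for the eigenvalues of real Gaussian matrices in arbitrary Borel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an $N\times N$ matrix of independent standard real Gaussians, we show that the number of eigenvalues in a Borel set, which may depend on $N$, is asymptotically Gaussian if and only if its variance $\sigma^2$ diverges. Up to absolute constants, the Kolmogorov distance to the Gaussian law is $1/(1+\sigma)$, and $1+\sigma^2$ is an explicit nonlocal perimeter of the set. For Borel subsets of the open upper half-plane we also prove a local limit theorem with error $O(\sigma^{-2})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Results}
This paper characterizes the sets in which the number of eigenvalues of a real Gaussian matrix obeys a central limit theorem (CLT). Goel, Lopatto and Xie \cite{GLX} proved a CLT for a fixed macroscopic Lipschitz domain at positive distance from the real axis and from the edge of the spectrum. We remove every geometric hypothesis. The set may be arbitrarily rough, may depend on the dimension, and may meet both the real axis and the edge.

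\begin{definition}
For $N\ge2$, the \emph{real Ginibre matrix} (GinOE) $G_N$ is the $N\times N$ matrix with independent standard real Gaussian entries. For a Borel set $A\subset\C$, let $\cN_A$ be the number of eigenvalues of $G_N$ in $A$, and put $\mu_A=\E[\cN_A]$ and $\sigma_A^2=\var[\cN_A]$.
\end{definition}

We do not normalize $G_N$, so its eigenvalues fill a disk of radius about $\sqrt N$. Let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for all $N\ge2$ and all Borel sets $A\subset\C$ with $\sigma_A>0$,
\begin{equation}\label{BE}
\frac1{C(1+\sigma_A)}\le\sup_{t\in\R}\left|\PP\Big(\frac{\cN_A-\mu_A}{\sigma_A}\le t\Big)-\Phi(t)\right|\le\frac{C}{1+\sigma_A}.
\end{equation}
In particular, for any Borel sets $A_N$ with $\sigma_{A_N}>0$, the standardized counts converge weakly to a standard Gaussian if and only if $\sigma_{A_N}\to\infty$.
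\end{theorem}

For subsets of the open upper half-plane $\HH$ we also obtain the individual probabilities.

\begin{theorem}\label{t:local}
There is an absolute constant $C$ such that, for all $N\ge2$ and all Borel sets $A\subset\HH$ with $\sigma_A>0$,
\[
\sup_{k\in\mathbb Z}\left|\PP(\cN_A=k)-\frac{1}{\sqrt{2\pi}\,\sigma_A}\exp\Big(-\frac{(k-\mu_A)^2}{2\sigma_A^2}\Big)\right|\le\frac{C}{\sigma_A^2}.
\]
\end{theorem}

Some restriction on $A$ is needed here, because $\cN_\R$ always has the parity of $N$.

Next we express the condition $\sigma_A\to\infty$ geometrically. Throughout, $z=x+\iu y$ and $w=x'+\iu y'$, and $dz$ is area measure. We set
\[
n=N-1,\quad R=\sqrt n,\quad D=\{|z|<R\},\quad p_j(z)=\frac{|z|^{2j}e^{-|z|^2}}{j!},\quad\varrho=\sum_{j=0}^{n-1}p_j.
\]
On $\Lambda=\R\cup\HH$, let $\nu$ be the sum of length on $\R$ and $\min(y,1)\,dz$ on $\HH$.

\begin{definition}
For bounded Borel functions $u,g\colon\Lambda\to\R$, put
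\[
\cP(u)=\iint(u(z)-u(w))^2e^{-|z-w|}\,d\nu(z)\,d\nu(w),\qquad
\cE(g)=1+\cP(g\one_D)+\int_{\HH\setminus D}g^2\varrho\,dz.
\]
For a Borel set $A\subset\C$, let $f_A(z)=\frac12(\one_A(z)+\one_A(\bar z))$. The \emph{nonlocal perimeter} of $A$ is
\[
\Per_N(A)=\min\{\cE(f_A),\cE(1-f_A)\}.
\]
\end{definition}

\begin{theorem}\label{t:var}
There is an absolute constant $C$ such that, for all $N\ge2$ and all Borel sets $A\subset\C$,
\begin{equation}\label{varper}
C^{-1}\Per_N(A)\le1+\sigma_A^2\le C\Per_N(A).
\end{equation}
If $A\subset\{y\ge L\}$ with $L\ge1$, then $\sigma_A^2$ differs by at most $C(\sigma_A^2/L+\sigma_A+1)$ from the variance of the same count for an $n\times n$ matrix of independent standard complex Gaussians.
\end{theorem}

For fixed macroscopic sets, only trivial cases have to be excluded.

\begin{corollary}\label{c:fixed}
Let $m_0$ be the sum of area on the unit disk and length on $(-1,1)$. Let $A\subset\C$ be a Borel set with $m_0(A)>0$ and $m_0(\C\setminus A)>0$. Then, for large $N$, the number of eigenvalues of $N^{-1/2}G_N$ in $A$ has variance at least $c_A\sqrt N$, where $c_A>0$. After standardization it is within $C_AN^{-1/4}$ of the Gaussian law in Kolmogorov distance.
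\end{corollary}

Together with the variance asymptotics in \cite[Lemma 3.2]{GLX}, these results contain the main theorem of \cite{GLX}. They show that its rate of convergence is exactly of order $N^{-1/4}$, and strengthen it to a local limit theorem.

\subsection{Background}
The eigenvalues of a complex Ginibre matrix (GinUE) form a determinantal process with a Hermitian kernel. For such a process every count is a sum of independent Bernoulli variables \cite{HKPV}, and divergence of the variance gives a CLT \cite{CL,Sos} and a local CLT \cite{FL}. The GinUE variance was related to nonlocal and classical perimeters in \cite{Lin,LMO}; see \cite{MMO} for random normal matrices. Theorems~\ref{t:main} and~\ref{t:local} are GinOE versions of these limit theorems. The GinOE is only Pfaffian, so the Bernoulli representation does not apply; see the survey \cite{BF}. The CLTs for Pfaffian processes in \cite{Kar,WX} require additional structure of the kernel.

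Besides \cite{GLX}, the closest work is that of Byun and Lee \cite{BL}. For even $N$ and disks centered at the origin, they found the asymptotics of all joint cumulants of the numbers of real and non-real eigenvalues. This gave a joint CLT and confirmed a conjecture of \cite{ABES}. Their method relies on the shape of the disk. CLTs for linear statistics of the real eigenvalues were proved in \cite{Simm,FS}. Forrester \cite{For} proved a local CLT for the total number of real eigenvalues, which corresponds to $A=\HH$, by showing that its generating polynomial has only real zeros. We know of no earlier CLT for the GinOE that covers general Borel sets.

For complex i.i.d.\ entries, under moment and density assumptions, Cipolloni, Erd\H os and Kolupaiev \cite{CEK} recently found the leading term of the variance for $C^2$ domains in the bulk. They also state a real analogue. We consider only Gaussian entries.

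\subsection{Outline}
In Section~\ref{s:prelim} we split the GinOE kernel into its infinite-volume limit, the edge part of the GinUE kernel, and a long-range remainder. After $A$ is replaced by its complement if necessary, the remainder restricted to $A$ is bounded by a small power of $\Per_N(A)$. For this reason none of our errors depends on $N$.

Section~\ref{s:proof} proves the main results. We first bound the variance from below by the perimeter, and then control the characteristic function near the origin. For Theorem~\ref{t:local} we replace real-rootedness by a weaker property. The squared generating function is $\det(1+hM)$ for a real matrix $M$ whose antisymmetric part has Hilbert--Schmidt norm at most $(1-c)\sigma_A$, once $\sigma_A$ is large. Section~\ref{s:technical} contains the proofs of the kernel estimates.

\section{Preliminary Results}\label{s:prelim}

All constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $c>0$ is an absolute constant that may change from line to line. We assume that $N$ exceeds a large absolute constant. For bounded $N$ all variances and perimeters are bounded, so the theorems are trivial, except for the lower bound in \eqref{BE}, whose proof works for all $N$. We write
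\[
r=|z|-R,\qquad r'=|w|-R,\qquad r_\pm=\max(\pm r,0).
\]
Let $m$ be the sum of length on $\R$ and area on $\HH$, and let $q=1$ on $\R$ and $q=2$ on $\HH$. For a bounded Borel function $u$ on $\Lambda$, put $X(u)=\sum q(\lambda)u(\lambda)$, where the sum runs over the eigenvalues $\lambda\in\Lambda$ of $G_N$. Then $X(f_A)=\cN_A$ and $X(1)=N$.

We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\dt$ for the regularized determinant \cite[Chapter 9]{Simon}. The function $\dt(1+Z)$ is holomorphic on Hilbert--Schmidt operators and depends only on the nonzero eigenvalues of $Z$. It equals $\det(1+Z)e^{-\Tr Z}$ when $Z$ has finite rank, and
\begin{equation}\label{det2}
|\dt(1+Z)|\le e^{\|Z\|_2^2/2},\qquad \dt\big((1+Z)(1+Z')\big)=\dt(1+Z)\dt(1+Z')e^{-\Tr ZZ'}.
\end{equation}
If $\|Z\|\le1/2$, then $\log\dt(1+Z)=\sum_{k\ge2}(-1)^{k-1}\Tr Z^k/k=O(\|Z\|_2^2)$.

The functions $e_j(z)=z^je^{-z^2/2}/\sqrt{j!}$ satisfy $|e_j|^2e^{-2y^2}=p_j$. They are orthonormal for $\langle F,G\rangle=\pi^{-1}\int_\C F\overline Ge^{-2y^2}dz$. Set
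\begin{gather*}
s(z,w)=\sum_{j<n}e_j(z)e_j(w),\qquad S(z,w)=s(z,w)+\sqrt n\,e_n(w)\int_0^ze_{n-1}(t)\,dt,\\
\kappa(z,w)=\frac1{\sqrt{2\pi}}\Big(\int_0^ze_0(t)\,dt-\int_0^wS(z,t)\,dt\Big).
\end{gather*}
For $x\in\R$ let $\tau(x)=e^{r_+^2/20}$. For an entire function $F$, define $\Upsilon F\colon\Lambda\to\C^2$ by
\[
\Upsilon F(x)=\begin{pmatrix}F(x)/\tau(x)\\ \tau(x)F'(x)\end{pmatrix}\ \text{ on }\R,\qquad
\Upsilon F(z)=\erfc(\sqrt2y)^{1/2}\begin{pmatrix}F'(z)\\ \iu F'(\bar z)\end{pmatrix}\ \text{ on }\HH.
\]
Let $\varepsilon$ be the $2\times2$ kernel that vanishes off $\R\times\R$ and whose only nonzero entry is $\varepsilon_{11}(x,x')=\sgn(x-x')/(2\tau(x)\tau(x'))$. The GinOE kernel, acting on $L^2(\Lambda,m;\C^2)$, is
\[
K=\big((\Upsilon\otimes\Upsilon)\kappa-\varepsilon\big)J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The weight $\tau$ serves to make $K$ square integrable. We define $K_\infty$ in the same way, with $\tau=1$ and with both $s$ and $S$ replaced by $s_\infty(z,w)=e^{-(z-w)^2/2}$. Thus $\kappa_\infty(z,w)=(2\pi)^{-1/2}\int_0^{z-w}e_0$.

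The next four lemmas are proved in Section~\ref{s:technical}. The first is a form of the known Pfaffian structure \cite{FN,BS,SW}. We include a derivation that covers both parities of $N$.

\begin{lemma}\label{l:det}
The function $\kappa$ is antisymmetric, and $\partial_zS(z,w)=(w-z)s(z,w)$. The operator $K$ is Hilbert--Schmidt. For bounded $u\colon\Lambda\to\C$ and $h=e^{qu}-1$,
\begin{equation}\label{genfun}
\big(\E[e^{X(u)}]\big)^2=\exp\Big(\int h(z)\tr K(z,z)\,dm\Big)\dt(1+Kh).
\end{equation}
\end{lemma}

By antisymmetry, $\tr K(z,w)K(w,z)=2\det K(z,w)$. Put
\[
\rho(z)=\tfrac12\tr K(z,z),\qquad T(z,w)=q(z)q(w)\det K(z,w).
\]
Differentiating \eqref{genfun} twice gives, for real $u$,
\begin{equation}\label{varformula}
\var[X(u)]=\int q^2u^2\rho\,dm-\iint u(z)u(w)T(z,w)\,dm\,dm.
\end{equation}
We define $\rho_\infty$ and $T_\infty$ from $K_\infty$ in the same way. For $u$ of bounded support, $V_\infty(u)$ denotes the right side of \eqref{varformula} with $\rho_\infty$ and $T_\infty$.

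The kernel $\Pi(z,w)=\pi^{-1}e^{-y^2-y'^2}s(z,\bar w)$ is an orthogonal projection on $L^2(\C)$, with $\Pi(z,z)=\varrho(z)/\pi$. It is the correlation kernel of the $n\times n$ GinUE, whose linear statistics have variance
\[
V_\Pi(u)=\frac1\pi\int u^2\varrho\,dz-\iint u(z)u(w)|\Pi|^2\,dz\,dw=\frac12\iint_{\C^2}(u(z)-u(w))^2|\Pi|^2\,dz\,dw.
\]
In $V_\Pi$, functions on $\Lambda$ are extended by zero. Replacing $s$ by $s_\infty$ gives a projection $\Pi_\infty$ with $|\Pi_\infty(z,w)|=\pi^{-1}e^{-|z-w|^2/2}$. Define $a(y)>0$ by $a(y)^2=\sqrt{\pi/2}\,e^{2y^2}\erfc(\sqrt2|y|)$. For $y\ge0$, the standard expansion of $\erfc$ gives
\begin{equation}\label{aasym}
a(y)^2\asymp(1+y)^{-1},\qquad2ya(y)^2=1+O\big((1+y)^{-2}\big).
\end{equation}
On $\HH\times\HH$, Lemma~\ref{l:det} gives $K_{22}=\overline{K_{11}}$, $K_{21}=\overline{K_{12}}$, and
\begin{equation}\label{Kcomplex}
K_{11}(z,w)=\iu(\bar w-z)a(y)a(y')\Pi(z,w),\qquad K_{12}(z,w)=(z-w)a(y)a(y')\Pi(z,\bar w).
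\end{equation}
The same formulas relate $K_\infty$ to $\Pi_\infty$.

\begin{lemma}\label{l:edge}
Let $\Pi_e=\Pi-\one_D\Pi_\infty\one_D$. For all $z,w\in\C$ and $j\ge0$,
\begin{gather}
p_j(z)\le(1+j)^{-1/2}e^{-(|z|-\sqrt j)^2},\label{pj}\\
(1+|z-w|)\,|\Pi_e(z,w)|\lesssim e^{-(r^2+r'^2)/10},\label{Pie}\\
e^{-3r^2}\lesssim e^{-2r}\sqrt n\,p_n(z)\lesssim\varrho(z)\lesssim e^{-r^2/5}\qquad\text{if }r\ge0.\label{outside}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:split}
Let $\Xi=\diag(\Pi_e,\overline{\Pi_e})$ on $\HH\times\HH$, and $\Xi=0$ elsewhere. Then
\[
K=\one_DK_\infty\one_D+\Xi+Y,\qquad|Y(z,w)|\lesssim b(z)b(w),\qquad b(z)=\frac{e^{-r^2/20}}{\sqrt{1+y}}.
\]
\end{lemma}

\begin{lemma}\label{l:bulk}
We have $|K_\infty(z,w)|\lesssim e^{-|z-w|^2/4}$ and
\[
\one_{|z-w|\le3}\,d\nu\,d\nu\lesssim T_\infty(z,w)\,dm\,dm\lesssim e^{-|z-w|^2/2}\,d\nu\,d\nu.
\]
Let $u\colon\Lambda\to[-1,1]$ have bounded support. Then
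\[
V_\infty(u)=\frac12\iint(u(z)-u(w))^2T_\infty(z,w)\,dm\,dm.
\]
With $h=e^{tqu}-1$, the function $\Psi_u(t)=2\int h\rho_\infty\,dm+\log\dt(1+K_\infty h)$ is holomorphic for $|t|<c$, and $|\Psi_u''(t)|\lesssim\cP(u)$ there.
\end{lemma}

We end this section with some geometry. A circle centered at the origin has length $O(t)$ inside the strip $0\le y\le t$, and also inside any disk of radius $t$. Polar coordinates therefore give, for $t\ge1$ and fixed $p>1$,
\begin{equation}\label{arcs}
\int_{y\le t}e^{-|r|}dm\lesssim t,\qquad\int\frac{e^{-|r|}}{(1+y)^p}\,dm\lesssim1,\qquad\int\frac{e^{-|r'|}}{(1+|z-w|)^2}\,dm(w)\lesssim1.
\end{equation}

Tile $\Lambda$ by the \emph{cells} $[j,j+1)\times[k,k+1)$ with $j\in\mathbb Z$ and $k\ge0$. Each has $\nu$-measure $1$ or $3/2$. Write $Q\sim Q'$ if two cells share a side. Let $d_u(Q,Q')^2$ be the $\nu\otimes\nu$-average of $(u(z)-u(w))^2$ over $Q\times Q'$. Then $d_u$ satisfies the triangle inequality. Cells at distance $k$ are joined by a path of $O(1+k)$ adjacent cells, and the weight $e^{-k}$ absorbs all polynomial factors. Hence
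\begin{equation}\label{cells}
\cP(u)\asymp\sum_{Q\sim Q'}d_u(Q,Q')^2.
\end{equation}

From now on, $g$ denotes a Borel function from $\Lambda$ to $\{0,\pm\frac12,\pm1\}$, and
\[
\Omega=\{g\ne0\},\qquad E=\cE(g),\qquad\omega=e^{-|r|}\one_D+\varrho\one_{D^c}.
\]

\begin{lemma}\label{l:support}
The following estimates hold.
\begin{enumerate}
\item For every integer $k\ge0$, $\nu(\Omega\cap D\cap\{k\le y<k+1\})\lesssim E$. Hence $\int_{\Omega\cap D}(L+y)^{-2}d\nu\lesssim E/L$ for $L\ge1$.
\item $\int_\Omega\omega\,dm\lesssim E$.
\item For each fixed $c>0$, $\int_\Omega e^{-cr^2}(1+y)^{-1}dm\lesssim E^{1/4}$.
\item If $\R\subset\Omega$, then $\cE(g+\alpha)\lesssim E$ for all constants $|\alpha|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u=g\one_D$. Its values are half-integers in $[-1,1]$, so $|u(z)^2-u(w)^2|\le4(u(z)-u(w))^2$. The averages of $u^2$ over adjacent cells thus differ by at most $4d_u(Q,Q')^2$. Telescope upwards along each column of cells until it leaves $D$, sum over the columns, and use \eqref{cells}.

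(2) The strip $y\le1$ contributes $O(1)$, by \eqref{outside} and \eqref{arcs}, and elsewhere $m=\nu$. The part outside $D$ is controlled by the last term of $\cE$. The part inside is $O(\cP(g\one_D))$, because $\int_{\Lambda\setminus D}e^{-|z-w|}d\nu(w)\gtrsim e^{-|r|}$ for $z\in D$.

(3) Let $\theta=\min(1/4,c/6)$. By \eqref{outside}, $e^{-cr^2}\lesssim\omega^\theta e^{-cr^2/2}$. Apply H\"older's inequality, part (2), and \eqref{arcs} with $p=1/(1-\theta)$.

(4) Part (1) with $k=0$ gives $E\gtrsim R$. Also $\cE(\alpha)\lesssim R$ and $\cE(g+\alpha)\le2E+2\cE(\alpha)$.
\end{proof}

\section{Proofs of the Main Results}\label{s:proof}

\subsection{Variance Calculation}
Lemmas~\ref{l:edge}--\ref{l:bulk} imply
\begin{gather}
|\rho-\one_D\rho_\infty|\lesssim e^{-cr^2},\label{rhoerr}\\
|T-\one_{D\times D}T_\infty|\lesssim e^{-c(r^2+r'^2)}\Big(\frac1{(1+|z-w|)^2}+\frac1{(1+y)(1+y')}\Big).\label{Terr}
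\end{gather}
We first compare with the GinUE away from the real axis.

\begin{lemma}\label{l:far}
Let $L\ge1$, and let $u$ be real with $|u|\le\one_{\Omega\cap\{y\ge L\}}$. Then
\[
\var[X(u)]=4V_\Pi(u)+O(E/L+E^{1/2}).
\]
\end{lemma}

\begin{proof}
On $\HH$, \eqref{aasym} and \eqref{Kcomplex} give $|\rho-\varrho/\pi|\lesssim\varrho(1+y)^{-2}$. The integral of this over $\Omega\cap\{y\ge L\}$ is $O(E/L+1)$, by Lemma~\ref{l:support}(1) inside $D$ and by \eqref{outside} and \eqref{arcs} outside.

Next, $|\bar w-z|^2=|z-w|^2+4yy'$ and $1+y'\le(1+y)(1+|z-w|)$. So on $\HH\times\HH$,
\begin{align*}
\big|T-4|\Pi|^2\big|&\lesssim\frac{(1+|z-w|)^2|\Pi(z,w)|^2+|z-\bar w|^2|\Pi(z,\bar w)|^2}{(1+y)(1+y')}\\
&\lesssim\frac{\one_{D\times D}\,e^{-|z-w|^2/2}+e^{-c(r^2+r'^2)}}{(1+y)(1+y')},
\end{align*}
where the second step uses \eqref{Pie}. Integrated over $(\Omega\cap\{y\ge L\})^2$, the two terms give $O(E/L)$ and $O(E^{1/2})$, by parts (1) and (3) of Lemma~\ref{l:support}. Now use \eqref{varformula}.
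\end{proof}

For the rest of the section, except in the last statement of Theorem~\ref{t:var}, we take $L=E^{1/3}$. Let $\vartheta(y)$ equal $0$ on $[0,L]$ and $\pi/2$ on $[2L,\infty)$, and be linear in between. Put $\chi=(\chi_1,\chi_2)=(\cos\vartheta(y),\sin\vartheta(y))$. Treating the cases $\max(y,y')\le4L$ and $\max(y,y')>4L$ separately, we find
\begin{equation}\label{chi}
|\chi(z)-\chi(w)|^2\lesssim\frac{|z-w|^2}{(L+y)(L+y')}\lesssim\frac{(1+|z-w|)^3}{(L+y)^2}.
\end{equation}
The next lemma writes the variance as a sum of two nonnegative terms and a small error. It adapts the IMS localization formula for Schr\"odinger operators \cite[Section 3.1]{CFKS}.

\begin{lemma}\label{l:IMS}
We have $\var[X(g)]=V_\infty(g\chi_1\one_D)+4V_\Pi(g\chi_2)+O(E^{2/3})$.
\end{lemma}

\begin{proof}
Since $|\chi|=1$, formula \eqref{varformula} gives
\[
\var[X(g)]-\sum_{i=1}^2\var[X(g\chi_i)]=-\frac12\iint g(z)g(w)|\chi(z)-\chi(w)|^2T(z,w)\,dm\,dm.
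\]
By \eqref{Terr}, \eqref{chi}, and Lemmas~\ref{l:bulk} and~\ref{l:support}, the right side is bounded by a constant times
\[
\int_{\Omega\cap D}\frac{d\nu}{(L+y)^2}+\Big(\int_\Omega\frac{e^{-cr^2}}{1+y}\,dm\Big)^2\lesssim\frac EL+E^{1/2}.
\]
The function $g\chi_1$ is supported in $y\le2L$. Hence \eqref{rhoerr}, \eqref{Terr} and \eqref{arcs} give $\var[X(g\chi_1)]=V_\infty(g\chi_1\one_D)+O(L^2)$. Finally, apply Lemma~\ref{l:far} to $g\chi_2$.
\end{proof}

\begin{lemma}\label{l:lower}
For every Borel set $A$ we have $\Per_N(A)\lesssim1+\sigma_A^2$. If $A\subset\HH$, then $\cE(f_A)\lesssim1+\sigma_A^2$.
\end{lemma}

\begin{proof}
Write $f=f_A$. We will find $\alpha\in\{0,\frac12,1\}$ such that $g=f-\alpha$ satisfies $E\lesssim1+\sigma_A^2$. Both claims then follow from Lemma~\ref{l:support}(4). Indeed, $g$ has no zero on $\R$ if $\alpha=\frac12$, or if $A\subset\HH$ and $\alpha=1$.

By \eqref{Pie}, there is an absolute constant $R_0\ge3$ such that
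\begin{equation}\label{Pilower}
|\Pi(z,w)|\gtrsim1\qquad\text{if }r,r'\le2-R_0\text{ and }|z-w|\le3.
\end{equation}
Let $D'=\{r<-R_0\}$, let $\mathcal Q$ be the set of cells meeting $D'$, and put
\[
I=\sum_{Q,Q'\in\mathcal Q,\ Q\sim Q'}d_f(Q,Q')^2.
\]

\emph{Step 1: the choice of $\alpha$.} For $Q\in\mathcal Q$, let $f_Q$ be a value that $f$ takes on at least a third of the $\nu$-measure of $Q$. For $Q\sim Q'$ in $\mathcal Q$,
\[
|f_Q-f_{Q'}|\lesssim d_f(Q,Q')^2,\qquad\int_Q(f-f_Q)^2d\nu\lesssim d_f(Q,Q)^2\le4d_f(Q,Q')^2.
\]
So $F=\sum f_Q\one_Q$ has total variation $O(I)$ in the half-disk $U=D'\cap\HH$, and $\int_U(f-F)^2d\nu\lesssim I$.

Let $\bar F$ be the mean of $F$ over $U$. The Poincar\'e and trace inequalities for functions of bounded variation \cite[Chapter 3]{AFP} bound $\int_{\partial U}|F-\bar F|$ by a constant times the total variation of $F$ in $U$. By scaling, the constant does not depend on the radius of $U$. Let $\alpha$ be a point of $\{0,\frac12,1\}$ nearest to $\bar F$, so that $|F-\alpha|\le2|F-\bar F|$. Then $F_0=(F-\alpha)\one_U$ has total variation $O(I)$ in the whole plane. In particular,
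\[
\int_\C|F_0(z+\zeta)-F_0(z)|\,dz\lesssim|\zeta|I\qquad(\zeta\in\C).
\]
Integrating against $e^{-|\zeta|}d\zeta$, and keeping only $z\in U$ and $z+\zeta\notin D'$, we get $\int_U|F-\alpha|e^{-|r|}dz\lesssim I$. The real line contributes $O(1)$ to the next integral, so $g=f-\alpha$ satisfies
\begin{equation}\label{step1}
\int_{D'}g^2e^{-|r|}d\nu\lesssim1+I.
\end{equation}

\emph{Step 2: the interior.} Let $V_1=V_\infty(g\chi_1\one_D)$ and $V_2=V_\Pi(g\chi_2)$. Since $g=\sum_i\chi_i\cdot g\chi_i$,
\[
|g(z)-g(w)|\le\sum_i|(g\chi_i)(z)-(g\chi_i)(w)|+|g(w)|\,|\chi(z)-\chi(w)|.
\]
Square this, average over $Q\times Q'$, and sum over adjacent cells of $\mathcal Q$, all of which lie in $D$. The term $i=1$ gives $O(V_1)$ by Lemma~\ref{l:bulk}. The term $i=2$ gives $O(V_2)$ by \eqref{Pilower}, as $g\chi_2$ vanishes on the cells where $\nu$ is not area measure. The last term gives $O(E/L)$ by \eqref{chi} and Lemma~\ref{l:support}(1). Thus
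\begin{equation}\label{step2}
I\lesssim V_1+V_2+E^{2/3}.
\end{equation}

\emph{Step 3: the edge and the exterior.} By rotation invariance,
\[
\int_{D'}|\Pi(z,w)|^2dw=\frac1{\pi^2}\sum_{j<n}p_j(z)\int_{D'}p_j(w)\,dw\gtrsim\varrho(z).
\]
Here we used that $\pi^{-1}\int_{D'}p_j$ is the probability that a sum of $j+1\le n$ independent standard exponential variables is less than $(\sqrt n-R_0)^2$. This is bounded below by the classical CLT.

Put $u=g\chi_2$. Multiply $u(z)^2\le2(u(z)-u(w))^2+2u(w)^2$ by $|\Pi(z,w)|^2$, and integrate over $z\in\HH\setminus D'$ and $w\in D'$. By \eqref{Pie} and \eqref{arcs}, $\int_{\HH\setminus D'}|\Pi(z,w)|^2dz\lesssim e^{-|r'|}$ for $w\in D'$. So \eqref{step1} gives $\int_{\HH\setminus D'}u^2\varrho\,dz\lesssim V_2+1+I$. Also $\int_{\HH\setminus D'}\chi_1^2\varrho\,dz\lesssim L$, by \eqref{outside} and \eqref{arcs}. The function $\varrho(z)$ is the probability that a Poisson variable of mean $|z|^2$ is less than $n$, so $\varrho\gtrsim1$ on $D$. Together with \eqref{step1}, these bounds give
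\begin{equation}\label{step3}
\int_Dg^2e^{-|r|}d\nu+\int_{\HH\setminus D}g^2\varrho\,dz\lesssim I+V_2+L.
\end{equation}

Adjacent cells that are not both in $\mathcal Q$ lie in $\{r\ge-R_0-3\}$. Hence \eqref{cells} gives $\cP(g\one_D)\lesssim I+\int_Dg^2e^{-|r|}d\nu$. Combining this with \eqref{step2}, \eqref{step3} and Lemma~\ref{l:IMS}, we obtain
\[
E\lesssim V_1+V_2+E^{2/3}\lesssim\sigma_A^2+E^{2/3}.
\]
Since $E$ is finite, $E\lesssim1+\sigma_A^2$.
\end{proof}

\subsection{Higher Cumulants}
We control all cumulants at once through their generating function. The long-range kernel $Y$ is isolated in a separate factor.

\begin{lemma}\label{l:factor}
There is an absolute constant $t_0>0$ such that
\[
\big(\E[e^{tX(g)}]\big)^2=e^{\Psi(t)}\gamma(t)\qquad(|t|<t_0),
\]
where $\Psi$ and $\gamma$ are holomorphic and
\[
|\Psi''(t)|+|\Psi'''(t)|\lesssim E,\qquad|\gamma(t)|\le\exp(C|t|^2E^{1/2}).
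\]
For $|t|\le cE^{-1/4}$, the function $\gamma$ has a holomorphic logarithm, which is $O(|t|^2E^{1/2})$.
\end{lemma}

\begin{proof}
Let $h=e^{tqg}-1$. It vanishes off $\Omega$, so $\dt(1+Kh)=\dt(1+\one_\Omega Kh)$. By Lemma~\ref{l:split}, $\one_\Omega Kh=Z_1+\Xi'+Y'$, where
\[
Z_1=\one_{\Omega\cap D}K_\infty\one_Dh,\qquad\Xi'=\one_\Omega\Xi h,\qquad Y'=\one_\Omega Yh.
\]
The operator $K_\infty$ is bounded by Schur's test, and $\|\Xi\|\le2$. So $\|Z_1\|+\|\Xi'\|\le1/4$ for $|t|<c$.

We have $\int|\Xi(z,w)|^2dm(w)\lesssim\omega(z)$. For $z\in D$ this follows from \eqref{Pie} and \eqref{arcs}. For $z\notin D$ it follows from $\int_\C|\Pi(z,w)|^2dw=\varrho(z)/\pi$. Parts (2) and (3) of Lemma~\ref{l:support} now give
\[
\|\Xi'\|_2\lesssim E^{1/2},\qquad\|Y'\|_2\lesssim|t|\int_\Omega b^2\,dm\lesssim|t|E^{1/4}.
\]
Put $Z_2=Z_1+\Xi'$ and $\Theta_i=Z_i(1+Z_i)^{-1}$. Applying the product formula in \eqref{det2} twice to \eqref{genfun} gives the factorization, with $\gamma=\dt(1+(1+Z_2)^{-1}Y')$ and
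\[
\Psi=\Psi_{g\one_D}+2\int h(\rho-\one_D\rho_\infty)\,dm+\log\dt\big(1+(1+Z_1)^{-1}\Xi'\big)-\Tr\Theta_1\Xi'-\Tr\Theta_2Y'.
\]
The claims about $\gamma$ follow from the bound on $\|Y'\|_2$.

Lemma~\ref{l:bulk} gives $|\Psi_{g\one_D}''|\lesssim E$. By Cauchy's estimates on a smaller disk, it remains to show that the other terms of $\Psi$ are $O(E)$. For the integral, Lemma~\ref{l:split} gives $|\rho-\one_D\rho_\infty|\lesssim\omega+b^2$, and we apply Lemma~\ref{l:support}. The logarithm is $O(\|\Xi'\|_2^2)$. The Neumann series and the Gaussian bound on $K_\infty$ give $|\Theta_1(z,w)|\lesssim\one_{\Omega\cap D}(z)e^{-|z-w|}$ for $|t|<c$. Therefore
\[
|\Tr\Theta_1(\Xi'+Y')|\lesssim\int_{\Omega\cap D}e^{-r^2/20}\,dm\lesssim E.
\]
Finally, $\Theta_2-\Theta_1=(1+Z_1)^{-1}\Xi'(1+Z_2)^{-1}$, so $|\Tr(\Theta_2-\Theta_1)Y'|\lesssim\|\Xi'\|_2\|Y'\|_2\lesssim E$.
\end{proof}

\subsection{Large Frequencies}
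This subsection is needed only for Theorem~\ref{t:local}. Identify $L^2(\HH;\C^2)$ with $L^2(\C)$ by reflecting the second component to the lower half-plane. After conjugation by $\diag(1,\iu)$, the block \eqref{Kcomplex} becomes the scalar kernel
\begin{equation}\label{scalar}
\widetilde K(z,w)=\iu(\bar w-z)a(y)a(y')\Pi(z,w)\sgn(y').
\end{equation}
Define $\widetilde K_\infty$ in the same way from $\Pi_\infty$.

Let $v\colon\HH\to\R$ be bounded. Extend it by $v(\bar z)=v(z)$, and by zero on $\R$. With $\sP=-\iu\,d/dz$, define a Hermitian form and an $n\times n$ matrix by
\[
\beta_v(F,G)=-\langle\sgn(y)\,v\,a^2F,G\rangle,\qquad
C_v=\big(\beta_v(\sP e_k,e_j)-\beta_v(e_k,\sP e_j)\big)_{0\le j,k<n}.
\]
Put $F^\flat=F'+2\iu yF$, so that
\begin{equation}\label{flat}
\sP F=-\iu F^\flat-2yF,\qquad e_j^\flat=\frac{j-|z|^2}{z}\,e_j.
\end{equation}
Each of the families $(e_j)$ and $(e_j^\flat)$ is orthogonal, and remains so when a radial weight is inserted in $\langle\cdot,\cdot\rangle$, because its members have distinct angular frequencies. A gamma integral gives $\langle e_j^\flat,e_j^\flat\rangle=1$.

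In the next lemma it is essential that $16/5<4$.

\begin{lemma}\label{l:comm}
We have $\|C_v\|_2^2\lesssim\int_\HH v^2\varrho\,(1+y)^{-2}dz$. If $v$ has bounded support, then
\begin{equation}\label{165}
\|C_v\|_2^2\le\tfrac{16}5V_\infty(v/2).
\end{equation}
\end{lemma}

\begin{proof}
When \eqref{flat} is inserted in $C_v$, the terms containing $2y$ cancel. What remains is the sum of two matrices, each with the same Hilbert--Schmidt norm as $(\beta_v(e_k^\flat,e_j))_{j,k<n}$. Bessel's inequality in $k$ bounds the square of this norm by $\pi^{-1}\sum_{j<n}\int_\C v^2a^4p_j\,dz$. With \eqref{aasym}, this proves the first claim.

For \eqref{165}, write $e_j(z)=(2\pi)^{-1/4}\int_\R\hat e_j(\xi)e^{\iu\xi z-\xi^2/4}d\xi$. Plancherel's theorem in $x$ shows that the $\hat e_j$ are orthonormal in $L^2(\R)$. In these coordinates $\sP$ is multiplication by $\xi$, and $\beta_v$ has the kernel
\[
\hat\beta(\xi,\eta)=\pi^{-1}e^{-(\theta^2+\zeta^2)/8}H_{v_\theta}(\zeta),\qquad\theta=\xi-\eta,\quad\zeta=\xi+\eta,
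\]
where
\[
v_\theta(y)=\int_\R v(x+\iu y)e^{\iu\theta x}dx,\qquad H_\phi(\zeta)=\int_0^\infty\phi(y)\erfc(\sqrt2y)\sinh(\zeta y)\,dy.
\]
For bounded $\phi\colon(0,\infty)\to\C$ of bounded support, set
\[
I_k(\phi)=\int_\R\zeta^ke^{-\zeta^2/4}|H_\phi(\zeta)|^2d\zeta,\qquad
W(\phi)=8\pi\int_0^\infty|\phi(y)|^2\rho_\infty(\iu y)\,dy,
\]
where $\rho_\infty(\iu y)=\sqrt{2/\pi}\,ye^{2y^2}\erfc(\sqrt2y)$. Since $d\xi\,d\eta=\frac12d\theta\,d\zeta$, Bessel's inequality gives
\begin{equation}\label{CFourier}
\|C_v\|_2^2\le\iint(\xi-\eta)^2|\hat\beta|^2d\xi\,d\eta=\frac1{2\pi^2}\int\theta^2e^{-\theta^2/4}I_0(v_\theta)\,d\theta.
\end{equation}
The Fourier representation of $s_\infty$ gives
\[
\widetilde K_\infty(z,w)=-\frac{\sgn(y')}{2\pi}\sqrt{\erfc(\sqrt2|y|)\erfc(\sqrt2|y'|)}\int_\R\xi e^{\iu\xi(z-\bar w)-\xi^2/2}d\xi.
\]
Hence $\Tr(\widetilde K_\infty v)^2=\iint\xi\eta|\hat\beta|^2d\xi\,d\eta$. Now $V_\infty(v/2)=\int_\HH v^2\rho_\infty\,dz-\frac12\Tr(\widetilde K_\infty v)^2$ and $4\xi\eta=\zeta^2-\theta^2$, so
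\begin{equation}\label{VFourier}
V_\infty(v/2)=\frac1{16\pi^2}\int\Big(W(v_\theta)-e^{-\theta^2/4}I_2(v_\theta)+\theta^2e^{-\theta^2/4}I_0(v_\theta)\Big)d\theta.
\end{equation}

We claim that
\begin{equation}\label{IW}
I_2(\phi)\le W(\phi),\qquad6I_0(\phi)\le W(\phi).
\end{equation}
Integration by parts gives $H_1(\zeta)=(e^{\zeta^2/8}-1)/\zeta$, and Cauchy--Schwarz gives $|H_\phi|^2\le H_1H_{|\phi|^2}$. Therefore
\[
I_2(\phi)\le\int_\R\zeta e^{-\zeta^2/8}H_{|\phi|^2}(\zeta)\,d\zeta=W(\phi),
\]
where we used $\int_\R\zeta e^{-\zeta^2/8}\sinh(\zeta y)\,d\zeta=8\sqrt{2\pi}\,ye^{2y^2}$. Next, $(H_{|\phi|}(\zeta)/\zeta)^2$ is a nondecreasing function of $\zeta^2$. Under the probability measure proportional to $\zeta^2e^{-\zeta^2/4}d\zeta$, it therefore has nonnegative covariance with $\zeta^2$, whose mean is $6$. This gives $6I_0(\phi)\le6I_0(|\phi|)\le I_2(|\phi|)\le W(\phi)$, which proves \eqref{IW}.

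By \eqref{IW} and the inequality $1-e^{-t}\ge te^{-t}$,
\[
W-e^{-\theta^2/4}I_2\ge(1-e^{-\theta^2/4})W\ge\tfrac32\theta^2e^{-\theta^2/4}I_0.
\]
So the integrand in \eqref{VFourier} is at least $\frac52\theta^2e^{-\theta^2/4}I_0(v_\theta)$. Comparison with \eqref{CFourier} proves \eqref{165}.
\end{proof}

\begin{lemma}\label{l:large}
There is an absolute constant $\sigma_0$ such that, if $A\subset\HH$ and $\sigma_A\ge\sigma_0$, then
\[
\big|\E[e^{\iu t\cN_A}]\big|\le\exp\big(-\tfrac14\sigma_A^2\sin^2(t/2)\big)\qquad(t\in\R).
\]
\end{lemma}

\begin{proof}
Let $v=\one_A$ on $\HH$, $g=f_A=v/2$, and $\sigma=\sigma_A$. By Lemma~\ref{l:lower}, $E\lesssim\sigma^2$. By Lemma~\ref{l:det},
\[
(\bar w-z)s(z,\bar w)=\sum_{k<n}e_k'(z)\overline{e_k(w)}+\sqrt n\,e_{n-1}(z)\overline{e_n(w)}.
\]
Insert this in \eqref{scalar}, and use \eqref{genfun} and the identity $\det(1+ZZ')=\det(1+Z'Z)$. With $h=e^{\iu t}-1$, we get $(\E[e^{\iu t\cN_A}])^2=\det(1+hM)$, where for $0\le j\le n$,
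\[
M_{jk}=\beta_v(\sP e_k,e_j)\quad(k<n),\qquad M_{jn}=-\iu\sqrt n\,\beta_v(e_{n-1},e_j).
\]
The substitution $z\mapsto\bar z$ shows that $M$ is real. So the upper left $n\times n$ block of $M-M^{\mathsf T}$ is $C_v$. Differentiating at $t=0$ gives $\Tr M-\Tr M^2=2\sigma^2$.

Split $v=v_1+v_2$ with $v_1=v\chi_1\one_D$. By Lemma~\ref{l:IMS}, $V_\infty(v_1/2)\le\sigma^2+O(E^{2/3})$. The function $v_2$ is supported in the union of $A\cap D\cap\{y\ge L\}$ and $\HH\setminus D$. Hence $\int_\HH v_2^2\varrho(1+y)^{-2}dz\lesssim E^{2/3}$, by Lemma~\ref{l:support}(1), \eqref{outside} and \eqref{arcs}. Lemma~\ref{l:comm} now gives
\begin{equation}\label{Cv}
\|C_v\|_2\le\sqrt{16/5}\,\sigma+O(\sigma^{2/3}).
\end{equation}

Next we bound the last column and the last row of $M$. Bessel's inequality, \eqref{pj} and \eqref{arcs} give
\[
\sum_{j<n}|M_{jn}|^2\lesssim n\int_\HH a^4p_{n-1}\,dz\lesssim\sqrt n.
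\]
Let $F$ be a unit vector in the span of $e_0,\dots,e_{n-1}$. Then
\begin{equation}\label{weighted}
\int_\C\big(|F|^2+|F^\flat|^2\big)e^{2r_+}e^{-2y^2}dz\lesssim1.
\end{equation}
By orthogonality it suffices to check this for $F=e_j$ with $j<n$, and only in the region $r>0$. There $r\le|z|-\sqrt j$ and $|e_j^\flat|\le2(|z|-\sqrt j)|e_j|$, so it follows from \eqref{pj}. By \eqref{flat}, $a^2|\sP F|\lesssim|F|+|F^\flat|$. Cauchy--Schwarz and \eqref{weighted} then give
\[
\sum_{k<n}|M_{nk}|^2=\sup_F|\beta_v(\sP F,e_n)|^2\lesssim\int_Ap_ne^{-2r_+}dz\lesssim\frac1{\sqrt n}\int_A\omega\,dz\lesssim\frac E{\sqrt n}.
\]
The last two steps use \eqref{pj}, \eqref{outside} and Lemma~\ref{l:support}(2).

Let $M'$ be obtained from $M$ by multiplying the last row and dividing the last column by $(n/E)^{1/4}$. Then $M'$ is real and similar to $M$. The off-diagonal parts of its last row and last column have norm $O(E^{1/4})$. With \eqref{Cv}, this shows that $\|M'-M'^{\mathsf T}\|_2^2\le\frac72\sigma^2$ once $\sigma_0$ is large.

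For a positive semidefinite matrix $Z$ we have $\det Z\le e^{\Tr(Z-1)}$. Apply this to $Z=(1+hM')^*(1+hM')$. Since $h+\bar h=-|h|^2$ and $\|M'\|_2^2=\Tr M^2+\frac12\|M'-M'^{\mathsf T}\|_2^2$, we obtain
\[
\big|\E[e^{\iu t\cN_A}]\big|^4\le\exp\Big(-|h|^2\big(\Tr M-\Tr M^2-\tfrac12\|M'-M'^{\mathsf T}\|_2^2\big)\Big)\le e^{-|h|^2\sigma^2/4}.
\]
Finally, $|h|^2=4\sin^2(t/2)$.
\end{proof}

\subsection{Conclusion}
Write $\sigma=\sigma_A$, and choose $g\in\{f_A,f_A-1\}$ with $E=\Per_N(A)$. Then $X(g)-\cN_A$ is deterministic, and Lemma~\ref{l:factor} gives
\begin{equation}\label{Psi2}
\Psi'(0)=2\E[X(g)]\in\R,\qquad\Psi''(0)=2\sigma^2+O(E^{1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:var}]
Since $|\Psi''(0)|\lesssim E$, \eqref{Psi2} gives the upper bound in \eqref{varper}. The lower bound is Lemma~\ref{l:lower}. If $A\subset\{y\ge L\}$, apply Lemma~\ref{l:far} with both $g$ and $u$ equal to $f_A=\one_A/2$, and use $\cE(f_A)\lesssim1+\sigma^2$.
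\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Chebyshev's inequality, the integer-valued variable $\cN_A$ has an atom of mass at least $3/(16\sigma+4)$. Since $\Phi$ is continuous, this proves the lower bound.

For the upper bound we may assume that $\sigma$ is large, so that $E\asymp\sigma^2$. Let $\varphi(t)=\E[e^{\iu t(\cN_A-\mu_A)}]$. By Lemma~\ref{l:factor} and \eqref{Psi2}, there is an absolute constant $t_1\in(0,1)$ such that for real $|t|\le t_1$,
\begin{equation}\label{phi1}
|\varphi(t)|^2\le\exp\big(-\sigma^2t^2+C\sigma t^2+C\sigma^2|t|^3\big)\le e^{-\sigma^2t^2/2}.
\end{equation}
For $|t|\le c\sigma^{-1/2}$, Cauchy's estimate gives $(\log\gamma)'''=O(E^{3/4})$. In this range, therefore, $\log\varphi(t)=-\sigma^2t^2/2+O(\sigma^2|t|^3)$. Together with \eqref{phi1}, this gives
\begin{equation}\label{phi2}
\big|\varphi(t)-e^{-\sigma^2t^2/2}\big|\lesssim\sigma^2|t|^3e^{-\sigma^2t^2/4}.
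\end{equation}
For $c\sigma^{-1/2}\le|t|\le t_1$ we have $\sigma^2|t|^3\gtrsim1$, and \eqref{phi2} follows from \eqref{phi1} alone. Esseen's smoothing inequality \cite[Section XVI.3]{Feller} bounds the supremum in \eqref{BE} by a constant times
\[
\int_{-t_1}^{t_1}\frac{|\varphi(t)-e^{-\sigma^2t^2/2}|}{|t|}\,dt+\frac1{t_1\sigma}\lesssim\frac1\sigma.
\]
The last assertion follows because weak convergence to $\Phi$ is equivalent to convergence in Kolmogorov distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
The claim is trivial for bounded $\sigma$. For large $\sigma$, Fourier inversion bounds the supremum by
\[
\int_{|t|\le t_1}\big|\varphi(t)-e^{-\sigma^2t^2/2}\big|\,dt+\int_{t_1\le|t|\le\pi}|\varphi(t)|\,dt+\int_{|t|\ge t_1}e^{-\sigma^2t^2/2}dt.
\]
The first integral is $O(\sigma^{-2})$ by \eqref{phi2}. The other two are $O(e^{-c\sigma^2})$, the second by Lemma~\ref{l:large}.
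\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
Take $g=f_{\sqrt NA}$. Suppose that $A$ meets the unit disk in positive area. Then $\nu(\Omega\cap D)\ge c_AN$ for large $N$, and summing Lemma~\ref{l:support}(1) over $k\le R$ gives $E\gtrsim c_A\sqrt N$. If instead $A\cap(-1,1)$ has positive length, the case $k=0$ gives the same bound. The same argument applies to $\C\setminus A$, so $\Per_N(\sqrt NA)\gtrsim c_A\sqrt N$. Now apply Theorems~\ref{t:var} and~\ref{t:main}.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{l:large} uses that the kernel $\varepsilon$ does not enter when $A\subset\HH$. We do not prove a local limit theorem for sets that also count real eigenvalues. Such a theorem would have to account for parity.
\end{remark}

\section{Technical Estimates}\label{s:technical}

\begin{proof}[Proof of Lemma~\ref{l:det}]
We follow the method of Tracy and Widom \cite{TW}, which was applied to the GinOE in \cite{BS}. Let $\mathcal V_0$ be the space of entire functions $F$ such that $F'\in\operatorname{span}(e_0,\dots,e_n)$ and $F(x)=\frac12\int\sgn(x-t)F'(t)\,dt$ on $\R$. It contains $e_0,\dots,e_{n-1}$. On $\mathcal V_0$ define the skew form
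\begin{align*}
B_u(F,G)={}&\frac12\iint_{\R^2}\sgn(x'-x)e^{u(x)+u(x')}F'(x)G'(x')\,dx\,dx'\\
&+\iu\int_\HH e^{2u(z)}\erfc(\sqrt2y)\big(F'(z)G'(\bar z)-F'(\bar z)G'(z)\big)\,dz.
\end{align*}
If $N$ is even, let $\mathcal V=\mathcal V_0$. If $N$ is odd, let $\mathcal V$ be spanned by $\mathcal V_0$ and the constant $1$, and set $B_u(F,1)=-\int_\R e^uF'\,dx$. Sinclair's formula \cite[Theorem 2.1]{Sin}, after division by the case $u=0$, states that
\[
\E[e^{X(u)}]=\pf B_u/\pf B_0,
\]
where the forms are written in any basis $(F_i)$ of $\mathcal V$. It extends to complex $u$ by analyticity.

Let $\tilde\kappa(z,w)=\sum_{i,j}(B_0^{-1})_{ij}F_i(z)F_j(w)$, which is antisymmetric. We first show that $\tilde\kappa=\kappa$. Fix $j<n$ and $G\in\mathcal V_0$, and put
\[
w_j(y)=\int_\R\big(e_j(z)G'(\bar z)+e_j(\bar z)G'(z)\big)\,dx.
\]
The integral over $\R^2$ in $B_0(e_j,G)$ contributes $w_j(0)/2$. After integration by parts in $x$, the integral over $\HH$ contributes $\frac12\int_0^\infty\erfc(\sqrt2y)w_j'(y)\,dy$. Integrating by parts in $y$, we get
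\[
B_0(e_j,G)=\sqrt{2/\pi}\int_0^\infty e^{-2y^2}w_j(y)\,dy=\sqrt{2\pi}\,\langle G',e_j\rangle.
\]
For odd $N$ this also holds for $G=1$, since both sides vanish. Taking $G=e_j$ in the reproducing property $B_0(\tilde\kappa(z,\cdot),G)=G(z)$ now gives
\[
-\sqrt{2\pi}\,\partial_w\tilde\kappa(z,w)=s(z,w)+F_*(z)e_n(w)
\]
for some $F_*\in\mathcal V$. From $e_j'=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}$ we get
\[
\partial_zs(z,w)=(w-z)s(z,w)-\sqrt n\,e_{n-1}(z)e_n(w).
\]
This proves the formula for $\partial_zS$. Since $\partial_z\partial_w\tilde\kappa$ vanishes on the diagonal, it also shows that $F_*'=\sqrt n\,e_{n-1}$.

If $N$ is even, then $F_*\in\mathcal V_0$ has an even derivative, so $F_*(0)=0$. If $N$ is odd, the reproducing property with $G=1$ and $z=0$ reads $\int_\R e_0+F_*(0)\int_\R e_n=\sqrt{2\pi}$. Since $n$ is even, again $F_*(0)=0$. So $-\sqrt{2\pi}\,\partial_w\tilde\kappa=S$ in both cases. Antisymmetry and $S(0,\cdot)=e_0$ give $\sqrt{2\pi}\,\tilde\kappa(z,0)=\int_0^ze_0$. Hence $\tilde\kappa=\kappa$.

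The map $\Upsilon$ sends $\mathcal V$ into $L^2(\Lambda,m;\C^2)$, and $\varepsilon$ is square integrable, so $K$ is Hilbert--Schmidt. Put $Z=\varepsilon Jh$, and note that $Z^2=0$. Expanding $e^{qu}=1+h$ gives
\[
B_u-B_0=\Upsilon^{\mathsf T}Jh(1+Z)\Upsilon.
\]
With the finite-rank operator $Z_0=\Upsilon B_0^{-1}\Upsilon^{\mathsf T}Jh$, we therefore have
\[
\big(\E[e^{X(u)}]\big)^2=\det\big(1+Z_0(1+Z)\big),\qquad\big(1+Z_0(1+Z)\big)(1-Z)=1+Kh.
\]
Since $\dt(1-Z)=1$, \eqref{det2} gives $\dt(1+Kh)=\det(1+Z_0(1+Z))e^{-\Tr Z_0}$. Finally, $\Tr Z_0=\int h\tr K(z,z)\,dm$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:edge}]
For $j\ge1$, \eqref{pj} follows from $j!\ge\sqrt{2\pi j}\,(j/e)^j$ and $\log t\le t-1$ with $t=|z|/\sqrt j$. The case $j=0$ is an equality.

For \eqref{Pie}, write $z\bar w=\ell^2e^{\iu\theta}$ with $\ell\ge0$, and put $c_j=\sqrt{p_j(z)p_j(w)}$. Up to a common factor of modulus $1/\pi$, the kernels $\Pi$ and $\Pi_\infty$ are the sums of $c_je^{\iu j\theta}$ over $j<n$ and over $j\ge0$. So $\Delta=\Pi-\one_{\ell<R}\Pi_\infty$ is, up to sign, the sum over $j\ge n$ if $\ell<R$, and over $j<n$ otherwise.

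For each index in this sum, $R$ lies between $\ell$ and $\sqrt j$. The convex function $t\mapsto|t-|z||+|t-|w||$ is minimal at $\ell$, so
\[
|r|+|r'|\le\big|\sqrt j-|z|\big|+\big|\sqrt j-|w|\big|.
\]
Thus \eqref{pj} gives
\[
|\Delta|\le e^{-(r^2+r'^2)/8}\sum_{j\ge0}(1+j)^{-1/2}e^{-(\sqrt j-|z|)^2/4}\lesssim e^{-(r^2+r'^2)/8}.
\]
Since $c_j=c_{j-1}\ell^2/j$, the coefficients in the sum are monotone and at most $c_n$. Summation by parts gives
\[
|1-e^{\iu\theta}|\,|\Delta|\le2c_n\le2R^{-1}e^{-(r^2+r'^2)/2}.
\]
Also
\[
1+|z-w|\le1+|r|+|r'|+\ell|1-e^{\iu\theta}|\le(1+|r|+|r'|)\big(1+R|1-e^{\iu\theta}|\big).
\]
So $\Delta$ satisfies the bound in \eqref{Pie}. It differs from $\Pi_e$ only when exactly one of $z,w$ lies in $D$. In that case $|z-w|\ge|r|+|r'|$, and $\Pi_\infty$ satisfies the same bound.

Let $r\ge0$. The last inequality in \eqref{outside} is \eqref{Pie} with $w=z$. For $n-R\le j<n$,
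\[
p_j(z)/p_n(z)\ge(1-1/R)^R(1+r/R)^{-2R}\gtrsim e^{-2r}.
\]
Summing over these $j$ gives the middle inequality. The first follows from Stirling's formula, which gives
\[
\sqrt n\,p_n(z)\gtrsim\exp\big(2n\log(1+r/R)-2rR-r^2\big)\ge e^{-2r^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:split}]
On $\HH\times\HH$ we have $\iu(\bar w-z)=2\sqrt{yy'}+(\sqrt y-\sqrt{y'})^2+\iu(x'-x)$. So \eqref{aasym} gives
\[
|\iu(\bar w-z)a(y)a(y')-1|\lesssim(1+|z-w|)a(y)a(y').
\]
Since also $|z-w|\le|z-\bar w|$, the claim on $\HH\times\HH$ follows from \eqref{Kcomplex} and \eqref{Pie}.

By antisymmetry, it remains to consider $z=x\in\R$. By \eqref{pj},
\[
\Big|\int_0^xe_{n-1}(t)\,dt\Big|\lesssim n^{-1/4}e^{-r_-^2/10},\qquad|e_n(w)|e^{-y'^2}\le n^{-1/4}e^{-r'^2/2}.
\]
With \eqref{Pie} and Lemma~\ref{l:det}, this gives, for all $w\in\C$,
\begin{align}
e^{-y'^2}\big|(\partial_w\kappa-\one_{D\times D}\,\partial_w\kappa_\infty)(x,w)\big|&\lesssim e^{-(r_-^2+r'^2)/10},\label{k1}\\
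e^{-y'^2}\big|(\partial_z\partial_w\kappa-\one_{D\times D}\,\partial_z\partial_w\kappa_\infty)(x,w)\big|&\lesssim e^{-(r^2+r'^2)/10}.\label{k2}
\end{align}
For real $x,x'$, put $k=\kappa-\frac12\sgn(x-x')$ and $k_\infty=\kappa_\infty-\frac12\sgn(x-x')$. Then $|k_\infty|\le e^{-(x-x')^2/2}$. We claim that
\begin{equation}\label{k0}
|k-\one_{D\times D}\,k_\infty|\lesssim e^{-(r_-^2+(r'_-)^2)/10}.
\end{equation}
Note that $\kappa(x,0)=\kappa_\infty(x,0)$. If both points lie in $D$, integrate \eqref{k1} from $0$ to $x'$. If neither does, the same integration shows that $\kappa$ is bounded, which is the claim. If $x\in D$ and $\pm x'\ge R$, then the first case gives $k(x,\pm R)=O(e^{-r^2/10})$, and we integrate \eqref{k1} from $\pm R$ to $x'$. The remaining case follows by antisymmetry.

In \eqref{k1}--\eqref{k0}, an undifferentiated real variable carries the factor $e^{-r_-^2/10}$, and $\Upsilon$ divides it by $\tau$. A differentiated variable carries the factor $e^{-r^2/10}$. If it is real, $\Upsilon$ multiplies it by $\tau$, and otherwise by $\erfc(\sqrt2y)^{1/2}\asymp e^{-y^2}(1+y)^{-1/2}$. In each case the variable contributes $O(b)$.
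\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bulk}]
Every derivative of $\kappa_\infty$ of positive order is a polynomial in $z-w$ times $s_\infty(z,w)$. Also $|s_\infty(z,w)|e^{-y^2-y'^2}=e^{-|z-\bar w|^2/2}$. Together with \eqref{aasym} and the bound on $k_\infty$ above, this gives the bound on $K_\infty$.

We need a sharper bound near the real axis. For $0<y<1$, let $\Gamma(z)\in\mathrm{SL}_2(\C)$ be the map
\[
\begin{pmatrix}\alpha\\ \iu\beta\end{pmatrix}\longmapsto(2\iu)^{-1/2}\begin{pmatrix}\sqrt y\,(\alpha+\beta)\\ (\alpha-\beta)/\sqrt y\end{pmatrix},
\]
and let $\Gamma(z)$ be the identity elsewhere on $\Lambda$. Writing $F'(z)-F'(\bar z)$ as the integral of $F''$ from $\bar z$ to $z$, we see that both components of $\Gamma\Upsilon F$ gain a factor $\sqrt y$. With $\dot\nu=d\nu/dm\le1$, it follows that
\begin{equation}\label{gauge}
|\Gamma(z)K_\infty(z,w)\Gamma(w)^{-1}|\lesssim\sqrt{\dot\nu(z)\dot\nu(w)}\,e^{-|z-w|^2/4}.
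\end{equation}
Here we used $J\Gamma^{-1}=\Gamma^{\mathsf T}J$. Taking determinants gives the upper bound on $T_\infty$.

For the lower bound, note that $\rho_\infty=(2\pi)^{-1/2}$ on $\R$ and $\rho_\infty=2ya(y)^2/\pi$ on $\HH$, so $\rho_\infty\asymp\dot\nu$. With $d=|z-w|$, direct calculation gives
\[
\det K_\infty(z,w)=\begin{cases}
\frac1{2\pi}e^{-d^2/2}\big(e^{-d^2/2}-d\int_d^\infty e^{-t^2/2}dt\big),&z,w\in\R,\\[2pt]
\rho_\infty(z)\rho_\infty(w)e^{-d^2},&z\in\R,\ w\in\HH,\\[2pt]
\pi^{-2}a(y)^2a(y')^2e^{-d^2}\big(4yy'+d^2(1-e^{-4yy'})\big),&z,w\in\HH.
\end{cases}
\]
The first expression is continuous and strictly positive. The third is at least $\rho_\infty(z)\rho_\infty(w)e^{-d^2}$. This proves the lower bound.

The remaining claims rest on a sum rule, in the spirit of \cite{MY}, which we apply to an exponentially tilted process. Fix $u$, and take $|t|<c$ so that $K_\infty h$ and $hK_\infty$ have norm at most $1/4$. We let $N\to\infty$ with $u$ fixed. For every bounded set $U$, Lemmas~\ref{l:edge} and~\ref{l:split} show that $(K-K_\infty)\one_U$ and $\one_U(K-K_\infty)$ tend to zero in Hilbert--Schmidt norm. For large $N$, the functional
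\[
\mathcal F(v)=2\int(e^{qv}-1)\rho\,dm+\log\dt\big(1+K(e^{qv}-1)\big)
\]
is therefore holomorphic near $v=tu$ in the space of bounded functions. Moreover $\mathcal F(tu)\to\Psi_u(t)$ uniformly for $|t|<c$.

By the chain rule, the second derivative of $\mathcal F$ at $tu$ in directions $u_1,u_2$ has the form
\[
\mathcal L(u_1u_2)-\Tr(Mu_1Mu_2),\qquad M=(1+Kh)^{-1}Kqe^{tqu}=K(1+hK)^{-1}qe^{tqu},
\]
where $\mathcal L$ is a linear functional. Since $X(1)=N$, Lemma~\ref{l:det} gives $\mathcal F(v+\alpha)=\mathcal F(v)+2N\alpha$ for small constants $\alpha$. So the second derivative vanishes in the directions $(u^2,1)$, which means that $\mathcal L(u^2)=\Tr(Mu^2M)$. Hence
\[
\frac{d^2}{dt^2}\mathcal F(tu)=\Tr(Mu^2M)-\Tr(MuMu).
\]
Let $M_\infty$ be defined from $K_\infty$ in the same way. Then $Mu\to M_\infty u$ and $uM\to uM_\infty$ in Hilbert--Schmidt norm. Passing to the limit and symmetrizing, we get
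\[
\Psi_u''(t)=\frac12\iint(u(z)-u(w))^2\tr\big(M_\infty(z,w)M_\infty(w,z)\big)\,dm\,dm.
\]
Since $\Psi_u''(0)=2V_\infty(u)$, the case $t=0$ is the formula for $V_\infty$. For $|t|<c$, the Neumann series and \eqref{gauge} give
\[
|\Gamma(z)M_\infty(z,w)\Gamma(w)^{-1}|\lesssim\sqrt{\dot\nu(z)\dot\nu(w)}\,e^{-|z-w|}.
\]
The trace in the integrand is unchanged by conjugation with $\Gamma$, so $|\Psi_u''(t)|\lesssim\cP(u)$.
\end{proof}

\end{document}
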